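\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{thm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\qm}{QM}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title[Dimension-Free Degree Bounds]{Dimension-Free Degree Bounds for
Multilinear Programming via Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

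\begin{document}

\begin{abstract}
We bound the error of the sum of squares hierarchy on a polytope in terms of
Gaussian width instead of dimension. For a bilinear program with matrix $A$
on $P_1\times P_2$, the error at order $t\ge3$ is at most
$C\|A\|\,w(P_1)w(P_2)/t$ plus $2^{1-t/2}$ times the range of the objective.
The constant $C$ is absolute, and the first term is optimal in the worst case.
On polytopes in the unit ball with at most $n$ vertices, order
$O(l^3\varepsilon^{-1}\log n)$ gives additive error $\varepsilon$ for every
$l$-linear form whose unfoldings have norm at most one, in every dimension.

We give two applications. For a centrally symmetric $Q\subseteq\R^d$, order
$t$ approximates the smallest dilate of $Q$ containing a given polytope within
the factor $1+O(d\log(d+1)/t)$, even if both are given as projections.
If an $\HH$-polytope lies in a full-dimensional $\VV$-polytope with $n$
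vertices in the unit ball, then order $O(\varepsilon^{-2}\log n)$ certifies
this up to Euclidean distance $\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}

Let $P_i\subseteq\R^{d_i}$, $i=1,\ldots,l$, be polytopes given by linear
constraints, and let $f(x_1,\ldots,x_l)$ be affine in each tuple $x_i$.
We consider the \emph{disjointly constrained multilinear program}
\begin{equation}\label{eq:multilinear}
 f^*:=\max\{f(x_1,\ldots,x_l)\ |\ x_i\in P_i,\ i=1,\ldots,l\}.
\end{equation}
It is NP-hard already for $l=2$, where it includes the question whether an
$\HH$-polytope is contained in a $\VV$-polytope.

The sum of squares hierarchy provides upper bounds $f_t\ge f^*$ by
semidefinite programming. Kellner and Theobald~\cite{kt} studied it for the
containment problem and asked for degree bounds. Kellner~\cite{kellner} proved
that $f_t=f^*$ for some $t$ whenever~\eqref{eq:multilinear} has finitely many
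optimal solutions. That proof gives no bound on $t$.

Since then, much has been learned about a fixed problem as $t\to\infty$.
For Archimedean quadratic modules the worst-case rate is
$\Theta(t^{-2}\log^4t)$~\cite{optimal}; see~\cite{baldislot,gkv} for the
hypercube. The constants in these results depend on the dimension or on the
constraints. The explicit bound of Fang and Fawzi on the sphere~\cite{fang}
applies once $t$ is comparable to the dimension. At that order the
semidefinite program has exponential size. Bounds at much lower orders are
known for special domains, such as the simplex~\cite{bomze} and Boolean
problems of small threshold rank~\cite{brs}. They rely on products of the
constraints or on Boolean equations. Neither is available in the hierarchy
of~\cite{kellner,kt}.

We show that on every polytope the required order is controlled by the
\emph{Gaussian width}. For quadratic objectives the error is
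$O(\text{width}^2/t)$, up to an exponentially small term
(Theorem~\ref{thm:main}). The dimension, the number of constraints and their
conditioning do not enter. Moreover, only the width of that projection of the
polytope matters on which the objective is nonlinear. The squared width of a
polytope with $n$ vertices in the unit ball is at most $2\log n$. Thus the
hierarchy is output-sensitive: it is given only the inequalities, yet it
reaches a fixed additive accuracy at an order logarithmic in the number of
vertices. All our results concern approximation. We make no claim about the
order of exactness or the complexity of exact polytope verification.

The main tool is a decomposition theorem of de Finetti type
(Proposition~\ref{prop:decomp}). Reweighting a pseudo-expectation until its
variance is small is a standard way of rounding~\cite{brs,bks}; for de Finetti
theorems and their relation to covering numbers see~\cite{bh,zksp}. For true
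probability measures, the use of Gaussian width to bound the variance after a
Gaussian observation goes back to Eldan~\cite{eldan}. Two additional steps
carry this over to pseudo-expectations of low degree. We construct the
observation on the Fourier side, where only univariate polynomial inequalities
are needed. We then add a second, independent noise, to which the definition
of the width can be applied.

Section~\ref{sec:width} collects the geometric notions. The degree bounds and
their sharpness are proved in Section~\ref{sec:sos}. Section~\ref{sec:apps}
treats containment of projected polytopes and polytope verification.

\section{Multilinear Programs and Gaussian Width}\label{sec:width}

Throughout, $C$ denotes an absolute constant that may change from line to
line, $|\cdot|$ is the Euclidean norm, and $\BB$ is its unit ball. We work
with an arbitrary polytope
\[
 P=\{x\in\R^N\ |\ \ell_j(x)\ge0\ (j\in J),\ \ell_j(x)=0\ (j\in J')\},
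\]
where the $\ell_j$ are affine. In~\eqref{eq:multilinear} we have
$P=P_1\times\cdots\times P_l$. The maximum and the minimum of $f$ on $P$ are
denoted by $f^*$ and $f_*$. As in~\cite{kellner}, we use the following
normalization, which can be obtained by linear programming.

\begin{assum}\label{ass}
$P$ has nonempty interior in the affine space defined by its equations.
\end{assum}

Every polynomial of degree at most $l$ can be written as
\begin{equation}\label{eq:rep}
 f(x)=A(\xi_1(x),\ldots,\xi_l(x))
\end{equation}
with an $l$-linear form $A$ and affine maps $\xi_i:\R^N\to\R^r$. For a
multilinear program one can let $\xi_i$ depend on $x_i$ only, with
$r\le1+\max_id_i$. The $i$-th \emph{unfolding} $A_{(i)}$ is the matrix with
$A(a_1,\ldots,a_l)=\ip{a_i}{A_{(i)}\bigotimes_{j\ne i}a_j}$. We write $\|A\|$
for the largest spectral norm of an unfolding. It is at most the Frobenius
norm, and for $l=2$ it is the usual spectral norm.

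Let $K\subseteq\R^r$ be compact and convex, and let $g$ be a standard Gaussian
vector. The \emph{Gaussian width} of $K$ is
\[
 w(K):=\E\max_{a\in K}\ip ga .
\]
It is monotone and translation invariant, and $w(K\times K')=w(K)+w(K')$.
For $b_1,\ldots,b_n\in\BB$ we have the standard estimate
\begin{equation}\label{eq:vertices}
 w(\conv\{b_1,\ldots,b_n\})\le\sqrt{2\log n}.
\end{equation}
Set $|g|_K:=\max_{a\in K}|\ip ga|$, $M(K):=\E|g|_K$ and
$R(K):=\max_{a\in K}|a|$. The function $|\cdot|_K$ is $R(K)$-Lipschitz.
Directly from the definitions,
\begin{equation}\label{eq:RM}
 R(K)\le\sqrt{\pi/2}\,M(K),\qquad M(K)\le2w(K)+\min_{a\in K}|a| .
\end{equation}

If $0$ is an interior point of $K$, let $K^\circ$ be the polar body and put
\[
 \kappa(K):=\inf_{S\in\mathrm{GL}_r}w(SK)\,w((SK)^\circ).
\]
The following estimate is due to Lewis, Figiel and Tomczak-Jaegermann, and
Pisier; see~\cite[Chapters 2 and 3]{pisier}.

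\begin{prop}\label{prop:mm}
If $K=-K$ is a convex body in $\R^r$, then $\kappa(K)\le Cr\log(r+1)$.
\end{prop}

\section{Degree bounds for the sum of squares hierarchy}\label{sec:sos}

Let $\Sigma_s$ be the cone of sums of squares of polynomials of degree at most
$s$. Define
\[
 \qm_t:=\Sigma_t+\sum_{j\in J}\ell_j\Sigma_{t-1},\qquad
 I_t:=\sum_{j\in J'}\ell_j\,\R[x]_{\le2t-1}.
\]
The hierarchy of~\cite{kellner} is
\begin{equation}\label{eq:hierarchy}
 f_t:=\inf\{\mu\ |\ \mu-f\in\qm_t+I_t\}.
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $P$ be a polytope satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item Let $f(x)=\ip{Ux}{Vx}+\lambda(x)$ with linear maps $U,V$ and an affine
function $\lambda$. Then for $t\ge3$,
\[
 f_t-f^*\le C\,\frac{w(UP)\,w(VP)}{t}+2^{1-t/2}(f^*-f_*).
\]
\item Let $f$ be as in~\eqref{eq:rep}. Suppose that $\xi_i(P)\subseteq\BB$ and
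$w(\xi_i(P))\le\omega$ for all $i$, where $\omega\ge1$. Then for
$t\ge Cl^2\omega^2$,
\[
 f_t-f^*\le C\,\frac{l^3\omega^2}{t}\,\|A\| .
\]
\item Let $P=P_1\times\cdots\times P_l$, and let $f$ be as in~\eqref{eq:rep}
with each $\xi_i:\R^{d_i}\to\R^r$ depending on $x_i$ only. Then for $t>2l^2$,
\[
 f_t-f^*\le\left[\Bigl(1+C\,\frac{l^2\,r\log(r+1)}{t}\Bigr)^{l-1}-1\right]
 (f^*-f_*).
\]
\end{enumerate}
\end{thm}

For a bilinear part $x_1^TAx_2$, take $Ux=x_1$ and $Vx=Ax_2$. By the
Sudakov--Fernique inequality, $w(AP_2)\le\|A\|w(P_2)$, which gives the bound
in the abstract. Part (2) and~\eqref{eq:vertices} give the output-sensitive
bound.

\begin{cor}\label{cor:vertices}
Let $f$ be as in~\eqref{eq:rep} with $\|A\|\le1$. Suppose that each $\xi_i(P)$
lies in the convex hull of $n\ge2$ points of $\BB$. If $0<\varepsilon\le1$ and
$t\ge Cl^3\varepsilon^{-1}\log n$, then $f_t\le f^*+\varepsilon$.
\end{cor}

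We work on the dual side. After eliminating the equations, the following is
the usual duality theorem for sets with an interior point.

\begin{prop}[{\cite[Theorem 6.1]{laurent}}]\label{prop:dual}
Under Assumption~\ref{ass} and for $2t\ge\deg f$, the value $f_t$ is the
supremum of $L(f)$ over all linear functionals $L$ with $L(1)=1$ that are
nonnegative on $\qm_t+I_t$.
\end{prop}

We call such a functional \emph{feasible}. All functionals are extended
linearly to $\mathbb{C}[x]$; their values in high degrees are irrelevant.
Only one property of feasible functionals will be used.

\begin{defn}
Let $L$ be a linear functional on $\R[x]$, let $\xi:\R^N\to\R^r$ be a
polynomial map, and let $K\subseteq\R^r$ be compact and convex. We say that
$\xi$ is \emph{$s$-confined to $K$} under $L$ if
\[
 L(\sigma)\ge0\quad\text{and}\quad L(\sigma\xi)\in L(\sigma)K
 \qquad\text{for all }\sigma\in\Sigma_s .
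\]
\end{defn}

If $L$ is feasible, then $x$ is $(t-1)$-confined to $P$. Indeed, for
$L(\sigma)>0$ the point $L(\sigma x)/L(\sigma)$ satisfies all constraints. For
$L(\sigma)=0$ the vector $L(\sigma x)$ lies in the recession cone of $P$,
which is $\{0\}$. Confinement is preserved by affine maps and by forming
Cartesian products. If $\xi$ is $s$-confined under $L$ and
$\sigma\in\Sigma_j$ with $j\le s$, then $\xi$ is $(s-j)$-confined under
$L(\sigma\,\cdot\,)$. Finally,
\[
 \|p\|_L:=L(|p|^2)^{1/2}
\]
is a Hilbert seminorm on the complex polynomials of degree at most $s$.

In the next three statements, $\xi$ has degree at most $D\ge1$ and is
$s$-confined to $K$ under $L$.

\begin{lemma}\label{lem:univariate}
Let $g\in\R^r$, $a\ge|g|_K$ and $jD\le s$. Every real univariate polynomial
$\varphi$ of degree at most $2j+1$ satisfies
\[
 |L(\varphi(\ip g\xi))|\le L(1)\max_{[-a,a]}|\varphi| .
\]
\end{lemma}

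\begin{proof}
By continuity we may assume $a>0$. By the Markov--Luk\'acs theorem, each of
the polynomials $\max_{[-a,a]}|\varphi|\pm\varphi(\tau)$ has the form
$(a+\tau)\sigma_1(\tau)+(a-\tau)\sigma_2(\tau)$ with sums of squares
$\sigma_1,\sigma_2$ of degree at most $2j$. Substitute $\tau=\ip g\xi$ and
apply $L$. Both terms are nonnegative by confinement.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $q\ge1$ be an integer with $qD\le s$, and put
$\rho:=R(K)+4M(K)/\sqrt q$. Then
\[
 L(|\xi|^{2q})\le\rho^{2q}L(1)\quad\text{and}\quad L(|\xi|^2)\le\rho^2L(1).
\]
\end{lemma}

\begin{proof}
Let $c_q:=(\E g_1^{2q})^{1/2q}$, so that $c_q\ge(q!)^{1/2q}\ge\sqrt{q/e}$.
We have the polynomial identity $\E\ip g\xi^{2q}=c_q^{2q}|\xi|^{2q}$. Hence
Lemma~\ref{lem:univariate} gives
$c_q^{2q}L(|\xi|^{2q})\le L(1)\,\E|g|_K^{2q}$. A median of $|g|_K$ is at most
$2M(K)$. By the Gaussian isoperimetric inequality, $|g|_K$ is therefore
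stochastically dominated by $2M(K)+R(K)|g_1|$. Thus
\[
 (\E|g|_K^{2q})^{1/2q}\le2M(K)+R(K)c_q\le\rho\,c_q ,
\]
which proves the first inequality.

If $L(1)=0$, then the second inequality follows from the first with $q=1$.
Otherwise assume $L(1)=1$, and put $h=|\xi|^2$ and $a=L(h)\ge0$. Since
\[
 h^q-qa^{q-1}h+(q-1)a^q=(h-a)^2\sum_{j=0}^{q-2}(j+1)a^jh^{q-2-j}\in\Sigma_{qD},
\]
we get $a^q\le L(h^q)\le\rho^{2q}$.
\end{proof}

The key step says that $L$ is nearly a mixture of reweightings under which
$\xi$ has small total variance.

\begin{prop}[Decomposition]\label{prop:decomp}
Let $L(1)=1$, and let $k\ge1$ be an integer with $2kD\le s$. There are
polynomials $\sigma_u\in\Sigma_{kD}$, depending smoothly on $u\in\R^r$, with
$L(\sigma_u)>0$ and the following properties. If $u$ is standard Gaussian and
$m(u):=L(\sigma_u\xi)/L(\sigma_u)$, then
\begin{align}
 \|\E\,\sigma_u-1\|_L&\le2^{-k},\label{eq:partition}\\
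 \E\,L\bigl(\sigma_u\,|\xi-m(u)|^2\bigr)&\le C\,w(K)^2/k.\label{eq:variance}
\end{align}
\end{prop}

\begin{proof}
After a translation, $0\in K$. If $K=\{0\}$, take $\sigma_u=1$ and use
Lemma~\ref{lem:radius}. Otherwise write $w=w(K)$ and $M=M(K)$, so that
$0<M\le2w$, and set $\theta:=k/(48M)$.

\emph{Step 1: A polynomial plane wave.}
Let $\chi_0(g):=\min\{1,\max\{0,3-|g|_K/M\}\}$. By Markov's inequality,
$\E\chi_0^2\ge1/2$. By~\eqref{eq:RM}, $\chi_0$ is $\sqrt{\pi/2}$-Lipschitz.
Hence $\chi:=\chi_0/(\E\chi_0^2)^{1/2}$ satisfies
\[
 \E\chi^2=1,\qquad \E|\nabla\chi|^2\le\pi,\qquad
 \theta|g|_K\le k/16\ \text{ on the support of }\chi .
\]
Let $T(\tau):=\sum_{j=0}^k(\ii\tau)^j/j!$. For real $\tau$ with
$|\tau|\le k/16$ we have $|\tau|^k/k!\le(e/16)^k\le5^{-k}$ and
$|T(\tau)-e^{\ii\tau}|\le5^{-k}$. Consequently
\begin{equation}\label{eq:taylor}
 \bigl||T(\tau)|^2-1\bigr|\le2^{-k}\qquad(|\tau|\le k/16).
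\end{equation}
Define
\[
 \Phi(g):=\chi(g)\,T(\theta\ip g\xi).
\]
For each $g$ this is a complex polynomial in $x$ of degree at most $kD$. The
triangle inequality, \eqref{eq:taylor} and Lemma~\ref{lem:univariate} with
$j=2k$ give
\begin{equation}\label{eq:phi}
 \bigl\|\E|\Phi(g)|^2-1\bigr\|_L
 \le\E\,\chi(g)^2\,\bigl\||T(\theta\ip g\xi)|^2-1\bigr\|_L\le2^{-k}.
\end{equation}
In this proof $\xi_j$ denotes the $j$-th coordinate of $\xi$. Differentiating
with respect to $g_j$, we get $\partial_j\Phi=\ii\theta\xi_j\Phi+\alpha_j$
almost everywhere, where
\[
 \alpha_j=(\partial_j\chi)\,T(\theta\ip g\xi)-\ii^{k+1}\theta\chi\,\xi_jh_g,
 \qquad h_g:=\frac{(\theta\ip g\xi)^k}{k!}.
\]
On the support of $\chi$, Lemma~\ref{lem:univariate} gives
$\|T(\theta\ip g\xi)\|_L^2\le3/2$. Together with Lemma~\ref{lem:radius} for
$q=2$, it also gives
\[
 L(|\xi|^2h_g^2)\le L(|\xi|^4)^{1/2}L(h_g^4)^{1/2}\le25M^2\cdot25^{-k}.
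\]
Therefore
\begin{equation}\label{eq:alpha}
 \sum_j\E\|\alpha_j\|_L^2\le3\pi+50\,\theta^2M^2\,25^{-k}\le16 .
\end{equation}

\emph{Step 2: Fourier transform.}
Let $\gamma$ be the standard Gaussian measure on $\R^r$. Let $\FF$ be the
unitary operator on $L^2(\gamma)$ that multiplies the Hermite polynomials of
total degree $\nu$ by $(-\ii)^\nu$. It preserves the Sobolev space
$W^{1,2}(\gamma)$. Since $\partial_j$ lowers the Hermite degree by one,
$\partial_j\FF=-\ii\FF\partial_j$. The coefficients of $\Phi$, viewed as
functions of $g$, lie in $W^{1,2}(\gamma)$. Apply $\FF$ to each coefficient
and put $\psi:=\FF\Phi$ and $\beta_j:=-\ii\FF\alpha_j$. Then
\begin{equation}\label{eq:psi}
 \partial_j\psi=\theta\xi_j\psi+\beta_j,\qquad
 \E|\psi|^2=\E|\Phi|^2,\qquad \sum_j\E\|\beta_j\|_L^2\le16 .
\end{equation}
Here we used that, by unitarity, $\E|\psi|^2=\E|\Phi|^2$ and
$\E|\beta_j|^2=\E|\alpha_j|^2$ hold for every real $x$, and hence as
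polynomial identities.

\emph{Step 3: The weights.}
With a standard Gaussian vector $v$, define
\[
 \sigma_u:=\E_v\Bigl|\psi\Bigl(\frac{u+v}{\sqrt2}\Bigr)\Bigr|^2 .
\]
The law of $(u+v)/\sqrt2$ has a positive density with respect to $\gamma$.
This density and its derivatives in $u$ are bounded, locally uniformly in $u$.
So $\sigma_u$ is well defined and smooth in $u$. It lies in $\Sigma_{kD}$,
because it has a Gram matrix that is an average of positive semidefinite
matrices. Since $\E\sigma_u=\E|\psi|^2$, inequality~\eqref{eq:partition}
follows from~\eqref{eq:phi}.

Put $F(y):=\|\psi(y)\|_L^2\ge0$. By~\eqref{eq:phi} and the Cauchy--Schwarz
inequality, $1/2\le\E F\le3/2$. In particular,
$L(\sigma_u)=\E_vF((u+v)/\sqrt2)$ is positive for every $u$. The map $m$ is
thus smooth, and it takes values in $K$ by confinement.

\emph{Step 4: The variance.}
Let $W$ be the left-hand side of~\eqref{eq:variance}. It is finite because $m$
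is bounded. Let $u,v$ be independent standard Gaussian vectors, and put
\[
 y:=(u+v)/\sqrt2,\qquad z:=(u-v)/\sqrt2 .
\]
Then $y$ and $z$ are also independent standard Gaussian vectors. We estimate
$\E[L(\sigma_u)\dv m(u)]$ in two ways.

The quotient rule and~\eqref{eq:psi} give
\begin{align*}
 L(\sigma_u)\,\partial_jm_j(u)
 &=L\bigl((\xi_j-m_j(u))\,\partial_{u_j}\sigma_u\bigr)\\
 &=\sqrt2\,\theta\,L\bigl((\xi_j-m_j(u))^2\sigma_u\bigr)\\
 &\qquad+\sqrt2\,\E_v\re L\bigl((\xi_j-m_j(u))\,\overline{\psi(y)}\,\beta_j(y)\bigr).
\end{align*}
By the Cauchy--Schwarz inequality, this expression is integrable in $u$.
Summing over $j$ and using~\eqref{eq:psi} once more, we obtain
\begin{equation}\label{eq:lower}
 \E[L(\sigma_u)\dv m(u)]\ge\sqrt2\,\bigl(\theta W-4\sqrt W\bigr).
\end{equation}

On the other hand, $u=(y+z)/\sqrt2$. Gaussian integration by parts in $z$, for
fixed $y$, yields
\begin{align*}
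 \E[L(\sigma_u)\dv m(u)]
 &=\E\Bigl[F(y)\,(\dv m)\Bigl(\frac{y+z}{\sqrt2}\Bigr)\Bigr]
 =\sqrt2\,\E\bigl[F(y)\,\ip z{m(u)}\bigr]\\
 &\le\sqrt2\,\E\Bigl[F(y)\max_{a\in K}\ip za\Bigr]
 =\sqrt2\,w\,\E F\le\tfrac32\sqrt2\,w .
\end{align*}
The integration by parts is justified because $m$ is smooth and bounded and
$\E[F(y)|\partial_jm_j(u)|]=\E[L(\sigma_u)|\partial_jm_j(u)|]<\infty$.

Comparing with~\eqref{eq:lower} gives
$\theta W\le\frac32w+4\sqrt W\le\frac32w+\frac12\theta W+8/\theta$. Hence
$W\le3w/\theta+16/\theta^2$. Since $1/\theta\le96w/k$, this
proves~\eqref{eq:variance}.
\end{proof}

We will use~\eqref{eq:partition} in the form
\begin{equation}\label{eq:transfer}
 L(p)\le\E\,L(\sigma_up)+2^{-k}\|p\|_L\qquad(p\in\R[x],\ \deg p\le s),
\end{equation}
which follows from the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:bilinear}
Let $L(1)=1$ and $k\ge1$. Let $(\xi',\xi'',\lambda)$ be a polynomial map of
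degree at most $D$ that is $2kD$-confined to
$\widehat K\subseteq\R^r\times\R^r\times\R$. Suppose that the projections
$K',K''$ of $\widehat K$ to the first two factors contain $0$. Let
$\varphi^*$ and $\varphi_*$ be the maximum and the minimum of
$\varphi(a,b,c):=\ip ab+c$ on $\widehat K$. Then
\[
 L(\ip{\xi'}{\xi''}+\lambda)\le\varphi^*+C\,\frac{w(K')w(K'')}k
 +2^{-k}(\varphi^*-\varphi_*).
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:decomp} to $\xi=(\xi',\xi'')$ and
$K=K'\times K''$, which has width $w:=w(K')+w(K'')$. Write $m=(m',m'')$ and
$p:=\ip{\xi'}{\xi''}+\lambda-\varphi^*$. The mean of $(\xi',\xi'',\lambda)$
under $L(\sigma_u\,\cdot\,)/L(\sigma_u)$ lies in $\widehat K$, so $\varphi$ is
at most $\varphi^*$ there. Hence
\[
 L(\sigma_up)\le L\bigl(\sigma_u\ip{\xi'-m'(u)}{\xi''-m''(u)}\bigr)
 \le\tfrac12L\bigl(\sigma_u|\xi-m(u)|^2\bigr),
\]
and therefore $\E L(\sigma_up)\le Cw^2/k$.

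Next we bound $\|p\|_L$. The polynomial
$|\xi|^4-4\ip{\xi'}{\xi''}^2=|\xi'-\xi''|^2|\xi'+\xi''|^2$ lies in
$\Sigma_{2D}$. So Lemma~\ref{lem:radius} and~\eqref{eq:RM} give
$\|\ip{\xi'}{\xi''}\|_L\le Cw^2$. On $\widehat K$ we have
$|c-\varphi^*|\le\varphi^*-\varphi_*+Cw^2$. By Lemma~\ref{lem:univariate}, the
same bound holds for $\|\lambda-\varphi^*\|_L$. Now~\eqref{eq:transfer} yields
\[
 L(p)\le Cw^2/k+2^{-k}(\varphi^*-\varphi_*).
\]
Finally, replace $(\xi',\xi'')$ by $(\tau\xi',\xi''/\tau)$ with $\tau>0$. This
does not change $p$, $\varphi^*$ or $\varphi_*$, and the infimum of $w^2$ over
$\tau$ is $4w(K')w(K'')$.
\end{proof}

\begin{cor}\label{cor:polar}
Let $K$ be a convex body with $0$ in its interior, and let $k\ge1$. Let
$\xi',\xi''$ have degree at most $D$ and be $2kD$-confined to $K$ and
$K^\circ$, respectively. Then
\[
 L(\ip{\xi'}{\xi''})\le\bigl(1+C\kappa(K)/k\bigr)L(1).
\]
\end{cor}

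\begin{proof}
If $L(1)=0$, the left-hand side vanishes by the Cauchy--Schwarz inequality.
Otherwise normalize $L$, and apply Lemma~\ref{lem:bilinear} to
$(S\xi',S^{-T}\xi'',0)$ and $\widehat K=SK\times(SK)^\circ\times\{0\}$. Here
$\varphi^*=1$, and $\varphi^*-\varphi_*\le Cw(SK)w((SK)^\circ)$
by~\eqref{eq:RM}. Take the infimum over $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
Translate $P$ so that $0\in P$. This changes only the affine part of $f$, and
it does not change $f_t$. Apply Lemma~\ref{lem:bilinear} to a feasible $L$ and
the map $(Ux,Vx,\lambda(x))$, with $\widehat K$ the image of $P$, $D=1$ and
$k=\lfloor(t-1)/2\rfloor\ge t/2-1$. The claim follows from
Proposition~\ref{prop:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Let $L$ be feasible. Put $s=t-1$, $q=\lfloor s/2\rfloor$ and
$k=\lfloor s/4\rfloor$. If the constant in the hypothesis is large enough,
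then $k\ge l$ and $q\ge144\,l^2\omega^2$. By~\eqref{eq:RM},
$M(\xi_i(P))\le3\omega$. Lemma~\ref{lem:radius}, applied to
$L(\sigma\,\cdot\,)$, gives
\begin{equation}\label{eq:ball}
 L(\sigma|\xi_i|^2)\le(1+1/l)^2L(\sigma)\qquad\text{for all }\sigma\in\Sigma_{2k}.
\end{equation}
Apply Proposition~\ref{prop:decomp} to $\xi=(\xi_1,\ldots,\xi_l)$ and
$K=\prod_i\xi_i(P)$, whose width is at most $l\omega$. Fix $u$. The point
$x_u:=L(\sigma_ux)/L(\sigma_u)$ lies in $P$, and the blocks of $m(u)$ are
$m_i=\xi_i(x_u)\in\BB$. With $\eta_i:=\xi_i-m_i$, telescoping twice gives
\[
 f-f(x_u)=\sum_iA(m_1,\ldots,m_{i-1},\eta_i,m_{i+1},\ldots,m_l)
 +\sum_{i<j}\ip{\eta_i}{A_{(i)}\zeta_{ij}} .
\]
Here $\zeta_{ij}$ is the tensor product of the $m_h$ with $h<j$, $h\ne i$, of
$\eta_j$, and of the $\xi_h$ with $h>j$. The first sum is annihilated by
$L(\sigma_u\,\cdot\,)$. The polynomial
$\|A\|(|\eta_i|^2+|\zeta_{ij}|^2)-2\ip{\eta_i}{A_{(i)}\zeta_{ij}}$ lies in
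$\Sigma_l$. Repeated use of~\eqref{eq:ball} shows that
$L(\sigma_u|\zeta_{ij}|^2)\le e^2L(\sigma_u|\eta_j|^2)$. Since
$f(x_u)\le f^*$, we conclude that
\[
 \E L(\sigma_u(f-f^*))\le Cl\|A\|\,\E L(\sigma_u|\xi-m(u)|^2)
 \le Cl^3\omega^2\|A\|/k .
\]
By Lagrange's identity, $\|A\|^2\prod_i|\xi_i|^2-f^2\in\Sigma_l$. With
\eqref{eq:ball} and $|f^*|\le\|A\|$ this gives $\|f-f^*\|_L\le(e+1)\|A\|$.
Now apply~\eqref{eq:transfer} and Proposition~\ref{prop:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (3)]
Append the constant coordinate $1$ to every $\xi_i$. Then
$f-\frac12(f^*+f_*)$ also has the form~\eqref{eq:rep}. For $\delta>0$ consider
the symmetric convex bodies
\[
 K_i:=\conv\bigl(\xi_i(P_i)\cup-\xi_i(P_i)\bigr)+\delta\BB\subseteq\R^{r+1}.
\]
For a $j$-linear form $B$, let $[B]$ be the maximum of $|B|$ on
$K_1\times\cdots\times K_j$. Put $k=\lfloor(t-1)/(2l^2)\rfloor\ge1$, $s=2kl$
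and $\Lambda=1+C\max_i\kappa(K_i)/k$, with $C$ as in
Corollary~\ref{cor:polar}. We claim that if $x$ is $js$-confined to $P$ under
$L$, then every $j$-linear form $B$ satisfies
\begin{equation}\label{eq:induction}
 |L(B(\xi_1,\ldots,\xi_j))|\le\Lambda^{j-1}[B]\,L(1).
\end{equation}

For $j=1$ this follows from confinement. Let $j\ge2$ and $B\neq0$. Define a
polynomial map $\xi''$ of degree less than $l$ by
\[
 \ip a{\xi''}=B(\xi_1,\ldots,\xi_{j-1},a)/(\Lambda^{j-2}[B]).
\]
For $\sigma\in\Sigma_s$ the induction hypothesis applies to
$L(\sigma\,\cdot\,)$. It gives $|\ip a{L(\sigma\xi'')}|\le L(\sigma)$ for all
$a\in K_j$. Thus $\pm\xi''$ is $s$-confined to $K_j^\circ$.
Corollary~\ref{cor:polar} with $\xi'=\xi_j$ and $D=l$
proves~\eqref{eq:induction}.

Since $ls\le t-1$, we can apply~\eqref{eq:induction} with $j=l$ to a feasible
$L$ and to the form $B$ that represents $f-\frac12(f^*+f_*)$. By
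multilinearity, $[B]$ tends to $\frac12(f^*-f_*)$ as $\delta\to0$. Moreover
$k\ge t/(8l^2)$. Propositions~\ref{prop:mm} and~\ref{prop:dual} complete the
proof.
\end{proof}

We turn to lower bounds.

\begin{prop}\label{prop:lower}
Let $P_1,P_2\subseteq\R^d$ be polytopes with $r_i\BB\subseteq P_i$ and
$r_i>0$, and let $f=x_1^THx_2$ with an orthogonal matrix $H$. Then
$f_t\ge r_1r_2d/(4t)$ for every $t\ge1$.
\end{prop}

\begin{proof}
Let $g$ be standard Gaussian, let $a$ be a unit vector, and let $p$ be a real
polynomial of degree at most $t$. Integration by parts and the Hermite
expansion give
\[
 |\E\,p(g)^2\ip ag|=2|\E\,p(g)\,\partial_ap(g)|\le2\sqrt t\;\E\,p(g)^2 .
\]
Put $X=g/(2\sqrt t)$. It follows that $L(p):=\E\,p(r_1X,r_2H^TX)$ is feasible.
Its value is $L(f)=r_1r_2\E|X|^2=r_1r_2d/(4t)$.
\end{proof}

\begin{example}\label{ex:ball}
Let $Q=-Q$ be a polytope with $\BB\subseteq Q\subseteq2\BB$, and let
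$f=\ip{x_1}{x_2}$ on $Q\times Q^\circ$. Then $f^*=1$, $f_*=-1$ and
$w(Q)w(Q^\circ)\le2d$, whereas $f_t\ge d/(8t)$. For $d\ge16t$ we obtain
$f_t-f^*\ge w(Q)w(Q^\circ)/(32t)$. So for every $t$, the first term in
Theorem~\ref{thm:main}~(1) is optimal up to the constant.
\end{example}

\begin{example}
Let $d\ge2$ be a power of two, let $P_1=P_2$ be the standard cross polytope,
and let $H$ be an orthogonal matrix with entries $\pm d^{-1/2}$. Then
$f^*=d^{-1/2}$ and $f_t\ge1/(4t)$. For $\varepsilon\ge d^{-1/2}$, error
$\varepsilon$ thus requires $t\ge1/(8\varepsilon)$. Hence for $l=2$,
Corollary~\ref{cor:vertices} is optimal up to the factor $\log n$.
\end{example}

\section{Applications}\label{sec:apps}

\subsection{Containment of projected polytopes}

Let $P_1$ be an $\HH$-polytope and $\pi_1$ a linear map to $\R^d$. Let
$Q\subseteq\R^d$ be a polytope with $0$ in its interior, and suppose that
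$Q^\circ=\pi_2(P_2)$ for an $\HH$-polytope $P_2$ and a linear map $\pi_2$.
Then
\begin{equation}\label{eq:contain}
 \mu^*:=\min\{\mu\ge0\ |\ \pi_1(P_1)\subseteq\mu Q\}
 =\max_{P_1\times P_2}\ip{\pi_1x_1}{\pi_2x_2}.
\end{equation}
If $Q$ is a $\VV$-polytope, one can take $P_2=Q^\circ$, as in~\cite{kt}. If
$Q=\{x\ |\ \exists y:\ Bx+B'y\le b\}$ with $b>0$, then by linear programming
duality one can take
\[
 P_2=\{z\ge0\ |\ B'^Tz=0,\ b^Tz\le1\},\qquad\pi_2z=B^Tz .
\]
Up to the normalization of $z$, this is the projective containment problem
of~\cite[Section 4.1]{kellner}. Finite convergence is proved there when
$\pi_1$ is the identity and all optimal solutions are vertices. The following
approximation result needs neither condition.

\begin{thm}\label{thm:contain}
Let $P_1\times P_2$ satisfy Assumption~\ref{ass}, and let $\mu_t$ be the
value of~\eqref{eq:hierarchy} for the program~\eqref{eq:contain}. For $t\ge3$,
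\[
 \mu^*\le\mu_t\le\bigl(1+C\kappa(Q)/t\bigr)\mu^* .
\]
In particular, if $Q=-Q$, then $\mu_t\le(1+Cd\log(d+1)/t)\,\mu^*$.
\end{thm}

\begin{proof}
Let $L$ be feasible and $\mu>\mu^*$. Then $\pi_1x_1/\mu$ and $\pi_2x_2$ are
$(t-1)$-confined to $Q$ and $Q^\circ$, respectively. Apply
Corollary~\ref{cor:polar} with $D=1$, let $\mu$ tend to $\mu^*$, and use
Propositions~\ref{prop:dual} and~\ref{prop:mm}.
\end{proof}

The bound does not depend on the dimensions of $P_1$ and $P_2$ or on the
numbers of their constraints. By Example~\ref{ex:ball}, for $t\le d$ it
determines the worst-case ratio over symmetric $Q$ up to the logarithmic
factor.

Symmetry can be replaced by centering. Bizeul and Klartag~\cite{bk}, using an
estimate of E.~Milman, proved that $\kappa(K)\le Cd\log^\alpha(d+1)$ for every
convex body $K\subseteq\R^d$ with barycenter $0$, where $\alpha$ is an
absolute constant. If $Q$ has barycenter $0$, Theorem~\ref{thm:contain}
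therefore gives the ratio $1+Cd\log^\alpha(d+1)/t$.

\subsection{Polytope verification}

Polytope verification asks whether an $\HH$-polytope $P$ equals a
$\VV$-polytope $Q$. The inclusion $Q\subseteq P$ is easy to check, so the task
is to certify $P\subseteq Q$. If a Euclidean tolerance is allowed, a violation
can be detected by random linear objectives, by the separation theorem of
Bhattacharyya, Kannan and Kumar~\cite{bkk}. That test yields no proof of
containment. The hierarchy yields one at logarithmic order.

Let $P\subseteq\R^d$ satisfy Assumption~\ref{ass}. Let
$Q=\conv\{b_1,\ldots,b_n\}$ be full-dimensional, translated and scaled so that
$0\in Q\subseteq\BB$. For $0<\varepsilon\le1$ consider the objective
\[
 f(x,z,\tau):=\ip xz-\tau-\tfrac\varepsilon2|z|^2
\]
on $P\times Z$, where
\[
 Z:=\{(z,\tau)\in[-1,1]^d\times\R\ |\ \ip{b_j}z\le\tau\le1,\ j=1,\ldots,n\}.
\]

\begin{thm}\label{thm:verify}
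If $f_t\le\varepsilon/2$ for some $t$, then $P\subseteq Q+\varepsilon\BB$.
If $P\subseteq Q$, then $f_t\le\varepsilon/2$ for all
$t\ge C\varepsilon^{-2}\log n$.
\end{thm}

\begin{proof}
Suppose that $x\in P$ has distance $\delta>0$ from $Q$. There is a unit vector
$z$ such that $\ip xz-\tau=\delta$ for $\tau=\max_j\ip{b_j}z$. Since
$(z,\tau)\in Z$, we get $\delta-\varepsilon/2\le f^*\le f_t$. This proves the
first statement.

Now let $P\subseteq Q$, let $t\ge3$, and let $L$ be feasible. Apply
Proposition~\ref{prop:decomp} to $\xi=x$ and $K=Q$, with
$k=\lfloor(t-1)/2\rfloor$. For $m=m(u)\in Q$ we have the identity
\[
 f=(\ip mz-\tau)+\frac{|x-m|^2}{2\varepsilon}
 -\frac{|x-m-\varepsilon z|^2}{2\varepsilon}.
\]
The first term is affine and nonpositive on $Z$. By confinement,
\eqref{eq:variance} and~\eqref{eq:vertices},
\[
 \E L(\sigma_uf)\le\frac1{2\varepsilon}\,\E L(\sigma_u|x-m(u)|^2)
 \le\frac{C\log n}{\varepsilon k}.
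\]
All coordinates are bounded by $1$ on $P\times Z$. Writing
$4x_iz_i=(x_i+z_i)^2-(x_i-z_i)^2$ and using Lemma~\ref{lem:univariate}, we get
$\|f\|_L\le2d+1+d/2\le4n$. By~\eqref{eq:transfer},
\[
 L(f)\le\frac{C\log n}{\varepsilon k}+4n\,2^{-k}.
\]
This is at most $\varepsilon/2$ once $t$ exceeds a sufficiently large constant
multiple of $\varepsilon^{-2}\log n$. Proposition~\ref{prop:dual} gives the
second statement.
\end{proof}

For fixed $\varepsilon$, the semidefinite program in Theorem~\ref{thm:verify}
has size quasi-polynomial in the size of the input.

\end{document}
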